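\documentclass{article}

\usepackage{url,amssymb,amsmath,amsthm,parskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\prob}{prob}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Concentration and Herding in Resource Allocation\\ with Mean--Volatility Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An authority broadcasts the exponentially smoothed cost of each resource and its smoothed volatility, and a changing population of agents best-responds. Epperlein and Mare\v{c}ek [arXiv:1604.03458] asked when the resulting allocation concentrates, and when its mean is socially optimal. We study both questions for separable, increasing, bi-Lipschitz costs and bounded risk weights, when the volatility is smoothed more slowly than the cost by a large enough constant factor. If risk attitudes satisfy a spread condition, then in every congestion game the long-run mean-square distance of the daily load from the Wardrop equilibrium is at most of the order of the cost-smoothing rate, plus explicit terms for the noise and drift of the population. The dependence on the smoothing rate is optimal. In the original model, with parallel resources and one risk weight per agent, the spread condition can fail. There, for weights with bounded density, concentration holds uniformly over nearly affine costs if and only if the capacities are superincreasing. Finally, when only risk attitudes vary, every stationary allocation of small variance lies near the Wardrop equilibrium, so it can be nearly optimal only if that equilibrium is.
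\end{abstract}

\section{Introduction}\label{sec:intro}

A public forecast of congestion tends to defeat itself. If every user of a road network or a power grid is told which option is cheapest, that option is overloaded and the next forecast sends everybody elsewhere. Averaging over a long history does not remove the difficulty. Users with the same options who see the same numbers still act together, so the load on each single day can be far from equilibrium even when its time average is not.

Epperlein and Mare\v{c}ek~\cite{EM} proposed to broadcast two numbers per resource: the exponentially smoothed cost, and the exponentially smoothed absolute error of that forecast, which we call the volatility. Agents weigh the two numbers differently, and this may separate them. Their simulations on two routes suggest that the load can concentrate as the population grows. They leave open how to bound the concentration of the limiting distribution, when its mean is socially optimal, and how prices could be announced so that the outcome is both predictable and optimal.

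There is an evident obstacle. The only thing that separates the agents is the volatility, and the volatility is produced by the fluctuations that one hopes to remove. As the load settles, the response of the population approaches a discontinuous one. We show that this feedback can regulate itself. While the announced volatility is large compared with the smoothing rate, the loop descends a potential. While it is small, the loop may oscillate, but each oscillation raises the volatility, which limits the total amount of oscillation.

Section~\ref{sec:mod} describes the model. We assume increasing, bi-Lipschitz costs and bounded risk weights, and we allow arbitrary networks and arbitrary sequences of populations. Section~\ref{sec:tools} collects facts about equilibria. Section~\ref{sec:main} contains three results, in which $\alpha$ and $\beta$ are the smoothing rates of cost and volatility. The first two require $\beta\le\theta\alpha$ for a small constant $\theta$.
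\begin{itemize}
\item Under a spread condition on risk attitudes, the mean-square distance of the load from the Wardrop equilibrium is $O(\alpha)$, plus terms for population noise and drift (Theorem~\ref{thm:main}). No smallness of the cost slopes is needed. For risk weights with bounded densities, the condition holds on any network if agents have a separate weight for each resource, or if the authority pools the volatilities.
\item On the parallel resources of~\cite{EM}, with the scheme unchanged and a single risk weight of bounded density, concentration holds uniformly over nearly affine costs exactly when each capacity exceeds the sum of all the following ones, taken in decreasing order. Otherwise there are arbitrarily close affine costs for which the whole population moves as a herd forever (Theorem~\ref{thm:dich}).
\item When only risk attitudes vary, the distance of a stationary mean load from the Wardrop equilibrium is at most a constant times the standard deviation of the load. This holds for all smoothing rates, and also for schemes based on a window of past costs (Theorem~\ref{thm:conv}).
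\end{itemize}
Section~\ref{sec:ill} applies these results to Markov populations and to the announcement of marginal prices, and shows that the order $\alpha$ is optimal. Related work is discussed in Section~\ref{sec:related}, and two calculations are given in Appendix~\ref{sec:app}.

\section{The Model}\label{sec:mod}

We keep the three components of~\cite{EM}: resources, an authority, and agents. Norms of vectors are Euclidean. For a real sequence $f$ we write
\[
\avg_T f=\frac1T\sum_{t=0}^{T-1}f_t,\qquad \avg f=\limsup_{T\to\infty}\avg_T f .
\]

\subsection{Resources}
There are $M$ resources and a finite set $\A\subset[0,1]^M$ of at least two \emph{actions}. An action may be the incidence vector of a route, or a profile of power consumption. The \emph{load} $x_t\in[0,1]^M$ on day $t$ is the average action of the agents. Resource $m$ costs $c_m(x_t^m)$, where, for some $0<\ell_-\le\ell_+$,
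\begin{equation}\label{eq:slopes}
\ell_-(s-s')\le c_m(s)-c_m(s')\le \ell_+(s-s')\qquad\text{for } s\ge s'.
\end{equation}
We extend each $c_m$ to $\reals$ with the same bounds. The maps $c$ and $c^{-1}$ act on vectors coordinatewise.

\subsection{Central Authority and Signalling Scheme}
On day $t$ the authority broadcasts $u_t\in\reals^M$ and $v_t\in\reals_+^M$. It observes the forecast error $e_t=c(x_t)-u_t$ and updates
\begin{equation}\label{eq:uv}
u_{t+1}^m=u_t^m+\alpha e_t^m,\qquad v_{t+1}^m=v_t^m+\beta\bigl(\abs{e_t^m}-v_t^m\bigr),
\end{equation}
where $\alpha,\beta\in(0,1)$. This is the scheme of~\cite{EM} with $q_1=1-\alpha$ and $q_2=1-\beta$.

The distance of $u_t^m$ from the interval $c_m([0,1])$ decays geometrically. Hence every trajectory satisfies
\begin{equation}\label{eq:box}
\abs{e_t^m}\le2\ell_+,\qquad 0\le v_t^m\le3\ell_+
\end{equation}
from some day on, and we start the clock on that day. This does not affect long-run averages, so the initial signal is arbitrary in all statements about $\avg$.

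\subsection{Agents and their Policies}
A \emph{type} is a pair $(h,\Lambda)$. The function $h:\A\to\reals\cup\{+\infty\}$, not identically $+\infty$, gives private costs, and is $+\infty$ on unavailable actions. The $M\times M$ matrix $\Lambda$, of operator norm at most $R$, describes the attitude to risk. An agent takes an action minimising the \emph{score}
\[
S(a;u,v)=h(a)+\ip{a}{u+\Lambda v},
\]
with ties broken by a fixed order on $\A$. A \emph{population} $\mu$ is a probability measure on types, for instance the empirical measure of $N$ agents. Its average action is denoted by $X_\mu(u,v)$. The loop is closed by $x_t=X_{\mu_t}(u_t,v_t)$.

In~\cite{EM}, an agent with policy $\omega$ picks a single resource minimising $\omega u^m+(1-\omega)v^m$. For $\omega\ge1/(1+R)$ this is the case
\[
\A=\{\text{unit vectors}\},\qquad h=0,\qquad \Lambda=\rho I,\quad \rho=(1-\omega)/\omega\in[0,R],
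\]
which we call the \emph{basic model}.

\subsubsection{Population Dynamics}\label{ssec:pop}
The sequence $\mu_t$ is arbitrary. It may be a sample path of a Markov chain, or be chosen by an adversary. We compare it with a sequence of \emph{reference populations} $\nu_t$, which is used only in the analysis. Put
\[
\hat x_t=X_{\nu_t}(u_t,v_t),\qquad \eta_t=\norm{x_t-\hat x_t},\qquad \sigma_t=\norm{\nu_{t+1}-\nu_t}_{\mathrm{TV}} .
\]
The \emph{noise} $\eta_t$ accounts for sampling, atoms and exceptional days. The \emph{drift} $\sigma_t$ accounts for systematic changes in attitudes or demand.

Call resource $m$ \emph{relevant} to a pair of actions $a\ne a'$ on day $t$ if the $m$th coordinate of $a-a'$ is non-zero, or if that of $\Lambda^T(a-a')$ is non-zero with positive $\nu_t$-probability. Our first theorem uses the following condition.

\textbf{Spread condition.} There is a constant $L$ such that, whenever $m$ is relevant to $a\ne a'$ on day $t$ and $v_t^m\ge\alpha$, every bounded interval $I$ satisfies
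\begin{equation}\label{eq:spread}\tag{S}
\nu_t\bigl\{S(a;u_t,v_t)-S(a';u_t,v_t)\in I\bigr\}\le L\abs{I}/v_t^m .
\end{equation}
Types for which $a$ or $a'$ is unavailable are not counted.

The condition says that volatility makes agents disagree in proportion to its size. It holds in each of the following settings, where $L_0$ is a fixed bound valid for all $\nu_t$.
\begin{itemize}
\item[(a)] \emph{Resource-specific weights, any network.} Here $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_M)$, and each $\rho_m$ has conditional density at most $L_0$ given $h$ and the other weights. The score difference is affine in $\rho_m$ with coefficient $(a-a')^m v_t^m$, which gives~\eqref{eq:spread}. Adding small independent uniform perturbations to a common weight $\rho$ produces such a population.
\item[(b)] \emph{One weight and pooled volatility, any network.} Fix $\zeta\in[1,2]^M$ with $\ip{a-a'}{\zeta}\neq0$ for all $a\ne a'$; almost every $\zeta$ will do. In place of $v_t^m$, the authority announces the conservative error bar $\zeta^m\sum_j v_t^j$. Each agent multiplies it by a single bounded weight $\rho$, of conditional density at most $L_0$ given $h$. Thus $\Lambda v=\rho\,\zeta\sum_jv^j$. The score difference is affine in $\rho$ with coefficient $\ip{a-a'}{\zeta}\sum_j v_t^j$, which gives~\eqref{eq:spread}.
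\item[(c)] \emph{The basic model with two unequal routes.} Here $M=2$, the weight $\rho$ has density at most $L_0$, and for all $s\neq s'$ in $[0,1]$,
\[
r_-\le\frac{c_2(1-s')-c_2(1-s)}{c_1(s)-c_1(s')}\le r_+,\qquad\text{where } 2r_+-r_-<1 .
\]
Up to relabelling, this includes all affine costs with distinct slopes. If $\beta/\alpha$ is small enough, \eqref{eq:spread} holds from some day on; see Appendix~\ref{app:two}.
\end{itemize}

\section{Responses and Equilibria}\label{sec:tools}

From here on, $C\ge1$ denotes a constant that may change from line to line. In this section it depends only on $\A$, $\ell_\pm$ and $R$.

A \emph{response} of $\nu$ to $(u,v)\in\reals^{2M}$ is a random action $a$, defined jointly with a type drawn from $\nu$, that minimises the score almost surely. Its load is $\E a$. Ties may be broken in any way. We always realise several responses of one population with the same random type.

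Consider the following dual form of the potential of Beckmann et al.~\cite{BMW}:
\[
\Psi_\nu(u,v)=\sum_{m=1}^M\int_0^{u^m}c_m^{-1}(s)\,ds-\E\Bigl[\min_a S(a;u,v)-\min_a h(a)\Bigr].
\]
It is convex in $(u,v)$, and strongly convex in $u$ with modulus $1/\ell_+$. For any response $a$ to $(u,v)$, the vector
\begin{equation}\label{eq:subgrad}
\bigl(c^{-1}(u)-\E a,\ -\E\Lambda^Ta\bigr)
\end{equation}
is a subgradient at $(u,v)$. Every subgradient in $u$ alone is of the form $c^{-1}(u)-\E a$. Indeed, grouping the types by their sets of minimisers shows that these vectors form a polytope, and by dominated convergence its support function is the directional derivative of $\Psi_\nu(\cdot,v)$.

Let $\bar u(v,\nu)$ be the minimiser of $\Psi_\nu(\cdot,v)$, and let $\bar x(v,\nu)=c^{-1}(\bar u(v,\nu))$. Then $\bar x$ is the unique vector that is the load of a response to $(c(\bar x),v)$. In particular,
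\[
w(\nu)=\bar x(0,\nu)
\]
is the \emph{Wardrop equilibrium}. It does not depend on the attitudes to risk.

Let $\mathcal D$ be the set of non-zero differences of actions. Among the non-empty subsets of $\mathcal D$ whose convex hull avoids the origin, let $\sqrt M/H$ be the smallest distance from such a hull to the origin. For weights $p_d\ge0$ supported on such a subset,
\begin{equation}\label{eq:H}
\sum_d p_d\norm{d}\le H\Bigl\lVert\sum_d p_d\,d\Bigr\rVert .
\end{equation}
The next lemma uses this to control the movements of individual agents by the net change in load.

\begin{lemma}\label{lem:move}
Let $a$ and $a'$ be responses of $\nu$ to $(u,v)$ and $(u',v')$, with loads $x$ and $x'$. Then
\[
\ip{x-x'}{u-u'}\le RH\norm{v-v'}\,\norm{x-x'} .
\]
If $v=v'$, then $a'$ can be replaced by a response to $(u',v)$ with the same load for which $\E\norm{a-a'}\le H\norm{x-x'}$.
\end{lemma}
\begin{proof}
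Let $p_d=\prob(a-a'=d)$ for $d\in\mathcal D$. Adding the two optimality inequalities gives $\ip{a-a'}{u-u'+\Lambda(v-v')}\le0$. Hence
\begin{equation}\label{eq:dir}
\ip{d}{u-u'}\le R\norm{d}\,\norm{v-v'}\qquad\text{whenever }p_d>0 .
\end{equation}
Among all $0\le p'\le p$ with $\sum p'_d\,d=x-x'$, choose one minimising $\sum p'_d$. The convex hull of its support avoids the origin, since otherwise we could subtract a vanishing non-negative combination. Multiplying~\eqref{eq:dir} by $p'_d$, summing and using~\eqref{eq:H} proves the first claim.

Now let $v=v'$. As $\sum(p_d-p'_d)\,d=0$, inequality~\eqref{eq:dir} forces $\ip{d}{u-u'}=0$ whenever $p'_d<p_d$. For such $d$, both optimality inequalities are equalities on the event $a-a'=d$, so $a$ is also optimal at $(u',v)$ there. On this event, replace $a'$ by $a$ with conditional probability $1-p'_d/p_d$. The load is unchanged, and $\E\norm{a-a'}$ becomes $\sum p'_d\norm{d}$.
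\end{proof}

\begin{lemma}\label{lem:eq}
If $x$ is the load of a response of $\nu$ to $(u,v)$, then for every $v'$,
\begin{equation}\label{eq:error}
\ell_-\norm{x-\bar x(v',\nu)}\le\norm{c(x)-u}+RH\norm{v-v'} .
\end{equation}
Moreover, $\Psi_\nu-\Psi_{\nu'}$ is $C\norm{\nu-\nu'}_{\mathrm{TV}}$-Lipschitz in $u$, and
\begin{equation}\label{eq:lip}
\norm{\bar u(v,\nu)-\bar u(v',\nu')}\le C\bigl(\norm{v-v'}+\norm{\nu-\nu'}_{\mathrm{TV}}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
With $\bar x=\bar x(v',\nu)$ we have
\[
\ell_-\norm{x-\bar x}^2\le\ip{x-\bar x}{c(x)-u}+\ip{x-\bar x}{u-c(\bar x)},
\]
and Lemma~\ref{lem:move} gives~\eqref{eq:error}. The second claim holds because the minimal score of each type is $\sqrt M$-Lipschitz in $u$. Together with strong convexity, it gives~\eqref{eq:lip} for $v=v'$. For $\nu=\nu'$, apply~\eqref{eq:error} with $x=\bar x(v,\nu)$ and $u=c(x)$. The triangle inequality combines the two cases.
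\end{proof}

Along a trajectory we write $\bar u_t=\bar u(v_t,\nu_t)$, $\bar x_t=\bar x(v_t,\nu_t)$ and $w_t=w(\nu_t)$. Since $\norm{c(\hat x_t)-u_t}\le\norm{e_t}+\ell_+\eta_t$, inequality~\eqref{eq:error} with $v'=v_t$ and with $v'=0$ yields
\begin{align}
\norm{\hat x_t-\bar x_t}+\norm{u_t-\bar u_t}&\le C(\norm{e_t}+\eta_t),\label{eq:near}\\
\norm{x_t-w_t}&\le C(\norm{e_t}+\norm{v_t}+\eta_t).\label{eq:nearW}
\end{align}
Also $\norm{v_{t+1}}^p\le(1-\beta)\norm{v_t}^p+\beta\norm{e_t}^p$ for $p=1,2$, by convexity. Therefore
\begin{equation}\label{eq:vbye}
\avg_T\norm{v}^p\le\avg_T\norm{e}^p+\frac{C}{\beta T}.
\end{equation}
To prove concentration it is thus enough to bound the forecast errors.

\section{The Main Results}\label{sec:main}

\subsection{Concentration in General Networks}

\begin{theorem}\label{thm:main}
There are $\theta>0$ and $C$, depending only on $\A$, $\ell_\pm$, $R$ and $L$, with the following property. If the costs satisfy~\eqref{eq:slopes}, the reference populations satisfy~\eqref{eq:spread}, and $\beta\le\theta\alpha$, then for every sequence of populations and every $T\ge1$,
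\[
\avg_T\bigl(\norm{x-w}^2+\norm{e}^2+\norm{v}^2\bigr)\le C\,\mathcal E_T,
\]
where time is counted from a day after which~\eqref{eq:box} holds, and
\[
\mathcal E_T=\alpha+\avg_T\eta^2+\frac{\avg_T\sigma^2}{\alpha^2}+\frac1{\beta T}.
\]
\end{theorem}

\begin{proof}
Let $K\ge1$ and $\theta\le1$ be constants to be chosen at the end. Until then, $C$ does not depend on them. Define the non-negative gaps
\begin{align*}
G_t&=\Psi_{\nu_t}(u_t,v_t)-\min_u\Psi_{\nu_t}(u,v_t),\\
G_t'&=\Psi_{\nu_t}(u_{t+1},v_{t+1})-\min_u\Psi_{\nu_t}(u,v_{t+1}).
\end{align*}
By~\eqref{eq:subgrad}, \eqref{eq:near} and~\eqref{eq:box}, we have $G_0\le\ip{c^{-1}(u_0)-\hat x_0}{u_0-\bar u_0}\le C$.

\underline{Step 1:} We estimate the effect of one update of the signal. Fix $t$, drop it from the notation, and write $\Delta u$ and $\Delta v$ for the increments in~\eqref{eq:uv}. Let $\hat a$ be the response of $\nu$ to $(u,v)$ given by the tie-breaking rule, so that $\E\hat a=\hat x$. Let
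\[
B=\E\Bigl[S(\hat a;u+\Delta u,v+\Delta v)-\min_aS(a;u+\Delta u,v+\Delta v)\Bigr]
\]
be the regret of today's choices under tomorrow's signal. Since $c^{-1}$ is Lipschitz,
\[
\Psi_\nu(u+\Delta u,v+\Delta v)-\Psi_\nu(u,v)\le\ip{c^{-1}(u)-\hat x}{\Delta u}+C\norm{\Delta u}^2-\E\ip{\hat a}{\Lambda\Delta v}+B .
\]
By Lemma~\ref{lem:move}, there is a response $\bar a$ to $(\bar u,v)$ with load $\bar x$ and $\E\norm{\hat a-\bar a}\le H\norm{\hat x-\bar x}$. The corresponding subgradient~\eqref{eq:subgrad} at $(\bar u,v)$ is $(0,-\E\Lambda^T\bar a)$, so
\[
\min\Psi_\nu(\cdot,v+\Delta v)\ge\min\Psi_\nu(\cdot,v)-\E\ip{\bar a}{\Lambda\Delta v}.
\]
Subtract the two inequalities. We have $\ip{c^{-1}(u)-x}{e}\le-\norm{e}^2/\ell_+$ by~\eqref{eq:slopes}, and $\norm{\Delta v}\le\theta\alpha(\norm e+\norm v)$. With~\eqref{eq:near}, we obtain
\begin{equation}\label{eq:step1}
\frac{G'-G}{\alpha}\le-\frac{\norm{e}^2}{\ell_+}+\eta\norm{e}+C\alpha\norm{e}^2+C\theta\bigl(\norm{e}^2+\norm{v}^2+\eta^2\bigr)+\frac B\alpha .
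\end{equation}

\underline{Step 2:} Next, we bound $B$. Fix an ordered pair $a\neq a'$. For almost every type to which both are available, the update changes $S(a)-S(a')$ by at most
\[
b=C\alpha\sum_{m\text{ relevant}}\bigl(\abs{e^m}+v^m\bigr).
\]
A type that switches from $a$ to $a'$ has $S(a;u,v)-S(a';u,v)\in[-b,0]$, and its regret is at most $b$. If some relevant resource has $v^m\ge K\alpha$, then by~\eqref{eq:spread} these types contribute at most $Lb^2/(K\alpha)$ to $B$. Otherwise they contribute at most $b$, and every relevant resource has $v^m<K\alpha$. Summing over pairs gives
\begin{equation}\label{eq:step2}
\frac B\alpha\le\frac CK\bigl(\norm e^2+\norm v^2\bigr)+CK\alpha+C\sum_m\abs{e^m}\,\ind\{v^m<K\alpha\}.
\end{equation}

\underline{Step 3:} The last sum collects the errors made while the volatility is too low to separate the agents. The scheme itself keeps it small. Fix $m$, and put $\delta=K\alpha+2\ell_+\beta$ and $y_t=\min\{v_t^m,\delta\}$. If $v_t^m<K\alpha$, then $v_{t+1}^m\le\delta$ by~\eqref{eq:box}, so $y_{t+1}-y_t=\beta(\abs{e_t^m}-v_t^m)$. In any case $y_{t+1}\ge(1-\beta)y_t$. Thus
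\[
y_{t+1}-y_t\ge\beta\bigl(\abs{e_t^m}\,\ind\{v_t^m<K\alpha\}-\delta\bigr)
\]
for all $t$. Since $0\le y_t\le\delta\le CK\alpha$, summation gives
\begin{equation}\label{eq:step3}
\avg_T\bigl(\abs{e^m}\,\ind\{v^m<K\alpha\}\bigr)\le CK\alpha\Bigl(1+\frac1{\beta T}\Bigr).
\end{equation}

\underline{Step 4:} It remains to change the population and to sum. We have $G'_t\ge\Psi_{\nu_t}(u_{t+1},v_{t+1})-\Psi_{\nu_t}(\bar u_{t+1},v_{t+1})$. Lemma~\ref{lem:eq} and~\eqref{eq:near} therefore give
\[
\frac{G_{t+1}-G_t'}{\alpha}\le C\frac{\sigma_t}{\alpha}\norm{u_{t+1}-\bar u_{t+1}}\le CK\frac{\sigma_t^2}{\alpha^2}+\frac CK\bigl(\norm{e_{t+1}}^2+\eta_{t+1}^2\bigr).
\]
Add these inequalities for $t<T-1$ to~\eqref{eq:step1} for $t<T$. The left-hand sides sum to $(G'_{T-1}-G_0)/\alpha\ge-C/\beta$. Write $Q=\avg_T\norm e^2$. Using~\eqref{eq:step2}, \eqref{eq:step3}, \eqref{eq:vbye} and $\eta\norm e\le K\eta^2+\norm e^2/K$, we arrive at
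\[
Q\le C\Bigl(\alpha+\theta+\frac1K\Bigr)Q+CK\,\mathcal E_T .
\]
With this value of $C$, choose $\theta=1/K=1/(6C)$. If $\alpha\le1/(6C)$, then $Q\le2CK\mathcal E_T$. For larger $\alpha$, a bound of the same form follows from~\eqref{eq:box}. Finally, apply~\eqref{eq:vbye} and~\eqref{eq:nearW}.
\end{proof}

\begin{remark}
The actual populations enter only through $\eta_t$, here and in Theorem~\ref{thm:dich}(i). A share $p$ of the agents may therefore follow any rule, including the policy $\omega=0$ of~\cite{EM}, at the price of adding $\sqrt M\,p$ to $\eta_t$.
\end{remark}

\subsection{A Dichotomy for the Basic Model}

In the basic model, two resources with the same volatility are ranked alike by all agents, however large that volatility is. So~\eqref{eq:spread} can fail. The question becomes whether a group of resources can keep their volatilities equal while exchanging load among themselves.

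An affine cost $b_m+s/\gamma_m$ has \emph{capacity} $\gamma_m$. We call the costs \emph{$\varepsilon$-close to $\gamma$} if, for all $m$ and all $s,s'\in[0,1]$,
\[
\bigl\lvert\gamma_m\bigl(c_m(s)-c_m(s')\bigr)-(s-s')\bigr\rvert\le\varepsilon\abs{s-s'} .
\]
This places no restriction on the intercepts. Capacities $\gamma_1\ge\dots\ge\gamma_M>0$ are \emph{superincreasing} if
\[
\gamma_k>\gamma_{k+1}+\dots+\gamma_M\qquad\text{for every }k<M .
\]
In the basic model the Wardrop equilibrium $w$ is the same for all populations.

\begin{theorem}\label{thm:dich}
Consider the basic model, and fix $R$, $L_0$ and $\gamma_1\ge\dots\ge\gamma_M>0$.
\begin{itemize}
\item[(i)] If $\gamma$ is superincreasing, there are $\varepsilon,\theta>0$ and $C$ with the following property. If the costs are $\varepsilon$-close to $\gamma$, the weight $\rho$ has density at most $L_0$ under each $\nu_t$, and $\beta\le\theta\alpha$, then for every sequence of populations and every initial signal,
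\[
\avg\norm{x-w}\le C\Bigl(\sqrt\alpha+\avg\eta+\frac{\avg\sigma}{\alpha}\Bigr).
\]
\item[(ii)] If $\gamma$ is not superincreasing, then for every $\varepsilon>0$ there are $\theta>0$ and a non-constant periodic sequence of resources $(m_t)$ with the following property. For all $\alpha\le\theta$ and $\beta\le\theta\alpha$, there are affine costs $\varepsilon$-close to $\gamma$ and an initial signal such that, whatever the populations, every agent takes resource $m_t$ on every day $t$.
\end{itemize}
\end{theorem}

In case (ii), the average distance of the load from any fixed point is bounded below independently of $\alpha$ and $\beta$, even when $\eta_t=\sigma_t=0$. The conclusion of (i) therefore holds if and only if $\gamma$ is superincreasing.

\begin{proof}[Proof of (i)]
Let $\varepsilon\le1/2$, $\theta\le1$ and $K\ge1$ be chosen at the end. Until then, $C$ depends only on $\gamma$, $R$ and $L_0$. Put $Q=\avg\norm e$ and
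\[
\mathcal F=K\sqrt\alpha+\avg\eta+\frac{\avg\sigma}\alpha+\Bigl(\varepsilon+\theta+\frac1K\Bigr)Q .
\]
We shall prove that $Q\le C\mathcal F$.

\underline{Step 1:} We compare the response with the equilibrium at the current volatility. Let $z=u-\bar u$, which is bounded by~\eqref{eq:near}. Since $e=c(x)-c(\bar x)-z$, closeness to $\gamma$ and~\eqref{eq:near} give
\begin{equation}\label{eq:decomp}
\gamma_me^m=(\hat x^m-\bar x^m)-\gamma_mz^m+r^m,\qquad\norm r\le C(\eta+\varepsilon\norm e).
\end{equation}
Take responses of $\nu$ to $(u,v)$ and $(\bar u,v)$ with loads $\hat x$ and $\bar x$. Let $\pi_{mn}$ be the probability that the first picks $m$ and the second picks $n$. For any numbers $f_m$,
\begin{equation}\label{eq:flow}
\sum_mf_m(\hat x^m-\bar x^m)=\sum_{m,n}\pi_{mn}(f_m-f_n).
\end{equation}
The types counted in $\pi_{mn}$ satisfy $\bar u^n-\bar u^m\le\rho(v^m-v^n)\le u^n-u^m$. Consequently, whenever $\pi_{mn}>0$,
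\begin{equation}\label{eq:pi}
z^n\ge z^m\qquad\text{and}\qquad\pi_{mn}\abs{v^m-v^n}\le L_0(z^n-z^m).
\end{equation}
Put $\delta=K\alpha$ and $P=\sum_{m,n}\pi_{mn}\ind\{z^n-z^m\ge\delta\}$.

\underline{Step 2:} We show that $P$ and $z$ are small on average. Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(s)=\max\{-1,\min\{1,s/\delta\}\}$, and let
\[
\Gamma(z)=\sum_m\gamma_m\varphi(z^m)+\sum_{m<n}\gamma_m\gamma_n\varphi(z^m-z^n).
\]
Then $\partial_m\Gamma=\gamma_mW_m$, where $W_m=\varphi'(z^m)+\sum_j\gamma_j\varphi'(z^m-z^j)$. If $z^n\ge z^m$, then $W_n\ge W_m$ term by term. If $z^n-z^m\ge\delta$, the term $j=m$ gives $W_n-W_m\ge\gamma_M$. Also $\ip{\nabla\Gamma(z)}{z}\ge\sum_m\gamma_m(\abs{z^m}-\delta)$. By \eqref{eq:decomp}--\eqref{eq:pi},
\[
\ip{\nabla\Gamma(z)}{e}\le-\gamma_M(P+\norm z)+C(\delta+\norm r).
\]
The function $\Gamma$ is $C$-Lipschitz, and its gradient is $C/\delta$-Lipschitz. We have $z_{t+1}=z_t+\alpha e_t-(\bar u_{t+1}-\bar u_t)$. Using~\eqref{eq:lip} and $\norm e^2\le C\norm e$, we obtain
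\[
\frac{\Gamma(z_{t+1})-\Gamma(z_t)}\alpha\le-\gamma_M(P_t+\norm{z_t})+C\Bigl(\delta+\norm{r_t}+\frac{\norm{e_t}}K+\theta\bigl(\norm{e_t}+\norm{v_t}\bigr)+\frac{\sigma_t}\alpha\Bigr).
\]
As $\Gamma(z_t)$ is bounded, averaging and~\eqref{eq:vbye} give $\avg(P+\norm z)\le C\mathcal F$.

\underline{Step 3:} Next, we show that the errors nearly cancel within each group of resources of similar volatility. Let $\chi(s)=\max\{0,1-\abs s/\sqrt\alpha\}$ and
\[
Y_k=\sum_m\chi(v^m-v^k)\,\gamma_me^m .
\]
Apply~\eqref{eq:flow} with $f_m=\chi(v^m-v^k)$, for which $\abs{f_m-f_n}\le\min\{1,\abs{v^m-v^n}/\sqrt\alpha\}$. The pairs with $z^n-z^m\ge\delta$ contribute at most $P$ in absolute value. By~\eqref{eq:pi}, each other pair contributes at most $L_0\delta/\sqrt\alpha=L_0K\sqrt\alpha$. With~\eqref{eq:decomp} and Step~2, this gives
\begin{equation}\label{eq:Y}
\avg\abs{Y_k}\le C\mathcal F .
\end{equation}

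\underline{Step 4:} On the other hand, resources of similar volatility must have errors of similar average size. Fix $m$ and $k$, let $V_t=v_t^m-v_t^k$, and let $\Xi$ be a primitive of $\chi$. By~\eqref{eq:uv} and Taylor's formula,
\[
\Xi(V_{t+1})-\Xi(V_t)\ge\beta\chi(V_t)\bigl(\abs{e_t^m}-\abs{e_t^k}-V_t\bigr)-C\beta^2/\sqrt\alpha .
\]
Since $\Xi$ is bounded, $\abs{s\chi(s)}\le\sqrt\alpha$ and $\beta\le\alpha$, it follows that
\begin{equation}\label{eq:equal}
\avg\Bigl(\chi(v^m-v^k)\bigl(\abs{e^m}-\abs{e^k}\bigr)\Bigr)\le C\sqrt\alpha .
\end{equation}

\underline{Step 5:} Isolating the term $m=k$ in $Y_k$ and using $0\le\chi\le1$, we have on each day
\[
\Bigl(\gamma_k-\sum_{m>k}\gamma_m\Bigr)\abs{e^k}\le\abs{Y_k}+\sum_{m<k}\gamma_m\abs{e^m}+\sum_{m>k}\gamma_m\chi(v^m-v^k)\bigl(\abs{e^m}-\abs{e^k}\bigr).
\]
The coefficient on the left is positive. By~\eqref{eq:Y}, \eqref{eq:equal} and induction on $k$, we get $\avg\abs{e^k}\le C\mathcal F$ for all $k$. Hence $Q\le C\mathcal F$. With this value of $C$, choose $\varepsilon=\theta=1/K=1/(6C)$ and absorb the term in $Q$. The claim follows from~\eqref{eq:vbye} and~\eqref{eq:nearW}.
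\end{proof}

\begin{proof}[Proof of (ii)]
Choose $k<M$ with $\gamma_k\le\sum_{m>k}\gamma_m$, and let $J=\{k,\dots,M\}$. A herd that visits resource $m$ with frequency $f_m$ creates a volatility of about $2f_m(1-f_m)/\gamma_m$. We arrange for these numbers to agree on $J$.

\underline{Step 1:} We claim that there are positive rationals $(f_m)_{m\in J}$ with sum $1$, and $\kappa>0$, for which $\gamma'_m=\kappa f_m(1-f_m)$ is as close to $\gamma_m$ as we wish for all $m\in J$.

If $\abs J=2$, the two capacities are equal and we take $f_m=1/2$. Otherwise we may assume $\gamma_k<\sum_{m>k}\gamma_m$, because in the case of equality $\gamma_k>\gamma_{k+1}$ and we can decrease $\gamma_k$ slightly. For $s\in(0,1)$ put $f_k=s$. For $m>k$, let $f_m$ be the smaller root of
\[
f_m(1-f_m)=s(1-s)\gamma_m/\gamma_k .
\]
These roots are real, positive and continuous in $s$. The sum $\sum_{m\in J}f_m$ tends to $0$ as $s\to0$. It is at least $s+s(1-s)\sum_{m>k}\gamma_m/\gamma_k$, which exceeds $1$ for $s$ near $1$. So it equals $1$ for some $s$, and rational approximation proves the claim. Fix $f$ and $\kappa$ with $\abs{\gamma_m/\gamma_m'-1}\le\varepsilon/2$ on $J$.

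\underline{Step 2:} We construct the sequence $(m_t)$ from the recursion on $\reals^J$
\[
m_t=\arg\min_{m\in J}U_t^m,\qquad U_{t+1}^m=U_t^m+\bigl(\ind\{m_t=m\}-f_m\bigr)/\gamma'_m .
\]
The hyperplane $\sum\gamma'_mU^m=0$ is invariant. Choose $U_0$ in it, outside countably many proper affine subspaces, so that no tie ever occurs. Only a non-positive coordinate can increase. The coordinates are therefore bounded above, and hence bounded. As the $f_m$ are rational, $U_t$ takes finitely many values.

After discarding a transient, $U_t$ is periodic, with period $p$, say. Each $m\in J$ then occurs in $(m_t)$ with frequency $f_m$. The smallest coordinate of $U_t$ lies below all others by a margin of at least some $g>0$.

\underline{Step 3:} Let $\beta\le\alpha$. The constants in $O(\cdot)$ below do not depend on $\alpha$ or $\beta$. For $m\in J$, let $\tilde u_t^m,\tilde v_t^m\in[0,1]$ be the $p$-periodic solution of~\eqref{eq:uv} with $c_m(x_t^m)$ replaced by $\ind\{m_t=m\}$. These sequences change by at most $\alpha$ and $\beta$ per day, respectively. Their averages over a period equal those of their inputs. Thus
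\[
\tilde u_t^m=f_m+O(\alpha),\qquad\tilde v_t^m=2f_m(1-f_m)+O(\alpha).
\]
Fix a common level $b$, and define
\[
\lambda_m=\frac2{\kappa\tilde v_0^m}=\frac1{\gamma'_m}+O(\alpha),\qquad c_m(s)=b+\alpha U_0^m+\lambda_m(s-\tilde u_0^m).
\]
If all agents follow $(m_t)$, then $u_t^m=c_m(\tilde u_t^m)$ and $v_t^m=\lambda_m\tilde v_t^m$ form a periodic solution of~\eqref{eq:uv}. Summing increments over fewer than $p$ days shows that
\[
u_t^m=b+\alpha U_t^m+O(\alpha^2),\qquad v_t^m=2/\kappa+O(\beta).
\]
For every $\rho\in[0,R]$, the score of $m_t$ is therefore lower than every other score in $J$ by at least $\alpha g-O(\alpha^2+\beta)$. Give each resource outside $J$ the slope $1/\gamma_m$, a sufficiently large intercept, and the constant signal $(c_m(0),0)$. If $\theta$ is small, the costs are $\varepsilon$-close to $\gamma$, and every agent does follow $(m_t)$.
\end{proof}

\begin{remark}
Multiplying all costs and signals by a positive constant changes no decision. The herds in (ii) thus exist with arbitrarily small Lipschitz constants, for every Markov chain of populations with $\rho\le R$. Convergence in distribution from every initial signal, as in~\cite[Theorem~3]{EM}, therefore needs further hypotheses. The proof given there treats the piecewise constant map from signals to loads as Lipschitz. We do not use that theorem, and our bounds do not presuppose that a limiting distribution exists.
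\end{remark}

\subsection{Social Optimality}

Both theorems locate the load at the Wardrop equilibrium. This is unavoidable for any scheme whose forecast errors and announced risks are of the size of the true fluctuations. For a random vector, write $\var x=\E\norm{x-\E x}^2$.

\begin{theorem}\label{thm:conv}
Assume~\eqref{eq:slopes}. Let the population $\mu$ and the signal $(u,v)$ be random, with $w(\mu)=w$ deterministic, and let $x=X_\mu(u,v)$. If
\begin{equation}\label{eq:truthful}
\E\norm{c(x)-u}^2+\E\norm v^2\le\tau\var c(x),
\end{equation}
then
\[
\norm{\E x-w}^2\le\tau\,(1+R^2H^2)\,(\ell_+/\ell_-)^2\,\var x .
\]
Condition~\eqref{eq:truthful} holds with $\tau=8$ in every stationary regime of~\eqref{eq:uv}, for all $\alpha$ and $\beta$. It holds with $\tau=8r$ in every stationary regime of a scheme in which $u^m$ and $u^m+v^m$ lie between the least and the greatest of the last $r$ costs of resource $m$.
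\end{theorem}
\begin{proof}
Square~\eqref{eq:error} with $v'=0$, apply the Cauchy--Schwarz inequality, take expectations, and use $\var c(x)\le\ell_+^2\var x$.

Let $s^2=\var c(x)$. A stationary solution of~\eqref{eq:uv} is bounded, by~\eqref{eq:box}. Minkowski's inequality applied to the two recursions gives $\norm{u-\E c(x)}_{L^2}\le s$ and $\norm v_{L^2}\le\norm e_{L^2}\le2s$. For a window scheme, bound a maximum of $r$ squares by their sum. This shows that $u$ and $u+v$ are both within $\sqrt r\,s$ of $\E c(x)$ in $L^2$, so $e$ and $v$ have $L^2$-norm at most $2\sqrt r\,s$.
\end{proof}

\begin{remark}
A convex combination of two announced numbers $u^m$ and $u^m+v^m$ has the form $u^m+(1-\omega)v^m$. The last case therefore covers, for all $\omega\in[0,1]$, the $r$-extreme~\cite{MSY16} and $r$-supported~\cite{MSY17} schemes. It also covers the schemes suggested in~\cite{EM} that announce the mean and the value at risk, or the conditional value at risk, when these are computed over a window. In each of them, a stationary mean can equal a social optimum $x^{\mathrm{opt}}$ only if $\var x$ is at least a positive constant times $\norm{x^{\mathrm{opt}}-w}^2$.
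\end{remark}

\section{Illustrations}\label{sec:ill}

\paragraph{Markov populations} Suppose that $(\mu_t)$ is stationary and ergodic, or is an irreducible finite Markov chain started anywhere. Take a constant reference population $\nu$. With $\mu$ drawn from the stationary law, put
\[
D^2=\E\sup_{u,v}\norm{X_\mu(u,v)-X_\nu(u,v)}^2 .
\]

\begin{corollary}\label{cor:markov}
Let $\Pi$ be any weak limit point of the time-averaged laws of $x_t$, for instance a limiting or stationary distribution. Under the hypotheses of Theorem~\ref{thm:main},
\[
\int\norm{x-w}^2\,d\Pi(x)\le C(\alpha+D^2).
\]
Under the hypotheses of Theorem~\ref{thm:dich}(i), $\int\norm{x-w}\,d\Pi(x)\le C(\sqrt\alpha+D)$.
\end{corollary}
\begin{proof}
By the ergodic theorem, $\avg\eta^2\le D^2$ and $\avg\eta\le D$ almost surely. Apply the relevant theorem to each sample path, and then the reverse Fatou lemma.
\end{proof}

As a first example, let each of $N$ agents be replaced each day, independently and with a fixed positive probability, by a fresh draw from $\nu$. In stationarity the types are independent. The types that choose a given action are described by at most $\abs\A$ linear inequalities in $(h,\Lambda)$, so these sets form a Vapnik--Chervonenkis class. The standard maximal inequality for such classes~\cite[Sections~2.6 and~2.14]{VW} gives $D^2\le C/N$. Under Theorem~\ref{thm:main}, the variance of $\Pi$ and the squared distance of its mean from $w$ are then both $O(\alpha+1/N)$.

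As a second example, take either of the two Earth Mover's chains of~\cite{EM} in the basic model, with $k$ policies placed at the quantiles of $\nu$. Appendix~\ref{app:emd} shows that $\limsup_{N\to\infty}D^2\le C/k$.

The social cost $\sum_mx^mc_m(x^m)$ is Lipschitz in $x$. In the settings of Corollary~\ref{cor:markov}, its mean under $\Pi$ thus tends to its value at $w$ as $\alpha,D\to0$. The scheme is asymptotically optimal there exactly when the Wardrop equilibrium is. In routing games with non-negative affine costs, it is asymptotically within a factor $4/3$ of the optimum, by~\cite{RT}.

\paragraph{Announcing prices} Suppose that supplying load $s$ on resource $m$ costs $F_m(s)$, and that $c_m=F_m'$ is the real-time marginal price. The total cost on a given day is $\sum_mF_m(x^m)+\E h(a)$, where $a$ is the response of the actual population. Let $a'$ be any other assignment of available actions to the same agents, with load $x'$. By convexity and the optimality of $a$, the excess cost of $a$ over $a'$ is at most
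\[
\ip{c(x)}{x-x'}+\E\ip{a'-a}{u+\Lambda v}\le\sqrt M\bigl(\norm e+R\norm v\bigr).
\]
Under the hypotheses of Theorem~\ref{thm:main}, the average daily excess over a planner who knows each day's population is therefore at most $C\sqrt{\mathcal E_T}$. Announcing smoothed prices with their volatility then gives an outcome that is both predictable and nearly optimal, although the authority observes nothing but past prices.

\paragraph{The order $\alpha$ is optimal} Take two parallel resources with $c_1(s)=c_2(s)=s$, and $h=0$. Let $\nu$ be as in setting (a), with $\rho_1,\rho_2$ independent and uniform on $[0,1]$. Let $R=64$ and $\beta\le\alpha/16$. Signals with $u^1+u^2=1$ and equal volatilities $v>0$ keep this form. With $U=u^1-u^2$ and $y=x^1-x^2$,
\[
U_{t+1}=(1-\alpha)U_t+\alpha y_t,\qquad\abs{e_t^m}=\abs{y_t-U_t}/2 .
\]
Whenever $\abs U<64v$, mixtures of the weights $(64,0)$ and $(0,64)$ can produce any $y\in[-1,1]$. We use such a mixture on two days of the following cycle, and $\nu$ on all other days.

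Start with $U=0$ and $0<v\le\alpha/4$. The first exceptional day moves $U$ to $U_*=\alpha/(2-\alpha)$. Then come $n=\lfloor\alpha/(8\beta)\rfloor$ ordinary days. Throughout, $v\le\alpha/4+(n+2)\beta\le\alpha/2<U_*$. So on these days all agents take the resource with the lower $u$, and $U$ alternates between $\pm U_*$. Each such day raises $v$ by at least $\beta/4$, and $n\ge\alpha/(16\beta)$, so afterwards $64v\ge\alpha>U_*$. The second exceptional day resets $U$ to $0$. Finally, $\lceil1/\beta\rceil$ ordinary days, on which $y=0$, bring $v$ below $\alpha/4$.

The cycle lasts between $1/\beta$ and $2/\beta$ days, and $\norm{x-w}^2=1/2$ on $n$ of them. Repeating it gives
\[
\avg\norm{x-w}^2\ge\alpha/64,\qquad\avg\eta^2\le4\beta,\qquad\sigma_t=0 .
\]
Since $\beta/\alpha$ may be arbitrarily small, the term $\alpha$ in Theorem~\ref{thm:main} cannot be replaced by $o(\alpha)$.

\section{Related Work}\label{sec:related}

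The overreaction of drivers to shared information has long been recognised~\cite{BPK}, and real-time prices can destabilise power systems in a similar way~\cite{RDM}. Mare\v{c}ek, Shorten and Yu proposed to counter overreaction by randomised signals~\cite{MSY15}, by intervals of past costs~\cite{MSY16}, and by intervals optimised using information on the population~\cite{MSY17}. The scheme~\eqref{eq:uv}, the Markov populations and the questions studied here are due to Epperlein and Mare\v{c}ek~\cite{EM}. Later work on the ergodic control of ensembles~\cite{FMSSW,KMGS} gives conditions for a unique invariant measure when agents randomise with probabilities that depend continuously on the signal. Those results concern uniqueness, whereas ours concern the location and width of the long-run distribution. We know of no earlier bound of this kind for~\eqref{eq:uv}.

A second line of research obtains stability from the behaviour of the agents. They may have fixed perception noise~\cite{Horowitz,CMS}, switch routes cautiously~\cite{FV}, or run no-regret algorithms~\cite{BEL}. The idea that small private perturbations of payoffs let pure choices reproduce a mixed equilibrium is Harsanyi's~\cite{Harsanyi}, and it underlies smooth fictitious play~\cite{FK,HS}. In those works the perturbation is given from outside, and in mean--risk equilibria~\cite{NS} the randomness of travel times is a primitive of the model. Our agents have no memory and no inertia, and the size of their perturbation is generated by the loop.

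Among recent studies, Garjani et al.~\cite{GCJM} design stabilising signals that trade efficiency against distance from the true travel times. Metaxas and Sapsis~\cite{MS} couple multiplicative weights on two routes to an exponentially smoothed belief about risk. They prove that the time average of the load converges, while the load itself may be chaotic. Theorems~\ref{thm:main} and~\ref{thm:dich}(i) bound the time average of the \emph{distance} from equilibrium, which excludes persistent large oscillations.

Several ingredients of the proofs have precedents. The constant $H$ is a relative of Hoffman's error bound~\cite{Hoffman}. Step~2 of Theorem~\ref{thm:main} is the stability estimate used for following the perturbed leader~\cite{KV,ALST}. Setting the amount of smoothing from observed errors is familiar from adaptive learning rates~\cite{REGK}. The function $\Gamma$ contains a smoothed Gini mean difference, and related functions of sorted coordinates are used in consensus problems~\cite{HT}. The inequality between the largest capacity and the sum of the others also appears in the theory of joint mixability~\cite{WW}, which asks when random variables with given laws can have a constant sum.

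\section{Conclusions and Future Work}

We have studied where, and how tightly, the load concentrates when smoothed costs are broadcast together with their volatility. For bi-Lipschitz costs and bounded risk weights, the contributions are:
\begin{itemize}
\item A pathwise concentration bound of optimal order in $\alpha$, on any network and for any population dynamics, under the spread condition and for $\beta\le\theta\alpha$.
\item A necessary and sufficient condition on the capacities for uniform concentration in the basic model, for nearly affine costs, weights of bounded density and $\beta\le\theta\alpha$.
\item A proof that, when only risk attitudes vary, these schemes can concentrate only at the Wardrop equilibrium. This equilibrium is the social optimum when the announced costs are marginal prices.
\end{itemize}

Several questions remain. We have not determined what happens when $\beta/\alpha$ is large, or when a substantial share of the agents has $\omega=0$. The simulations of~\cite{EM}, with $q_1=0.45$ and $q_2=0.5$, lie outside the range in which our concentration bounds are informative. The costs in Theorem~\ref{thm:dich}(ii) are tuned to $\alpha$ and $\beta$. It would be interesting to know whether concentration can fail, for all small smoothing rates, on a fixed open set of costs. Finally, our constants depend on $H$ and $\abs\A$, which can be exponentially large in $M$. Polynomial bounds for natural classes of networks would be useful in choosing the smoothing rates.

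\begin{thebibliography}{99}\small

\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, A.~Tewari. Online linear optimization via smoothing. In \emph{Proc.\ COLT}, 2014.

\bibitem{BMW} M.~Beckmann, C.~B. McGuire, C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{BPK} M.~Ben-Akiva, A.~de Palma, I.~Kaysi. Dynamic network models and driver information systems. \emph{Transport.\ Res.\ A} 25(5), 1991.

\bibitem{BEL} A.~Blum, E.~Even-Dar, K.~Ligett. Routing without regret. \emph{Theory of Computing} 6, 2010.

\bibitem{CMS} R.~Cominetti, E.~Melo, S.~Sorin. A payoff-based learning procedure and its application to traffic games. \emph{Games Econ.\ Behav.} 70, 2010.

\bibitem{EM} J.~Epperlein, J.~Mare\v{c}ek. Resource allocation with population dynamics. arXiv:1604.03458, 2016.

\bibitem{FMSSW} A.~R. Fioravanti, J.~Mare\v{c}ek, R.~N. Shorten, M.~Souza, F.~R. Wirth. On the ergodic control of ensembles. \emph{Automatica} 108, 2019.

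\bibitem{FV} S.~Fischer, B.~V\"ocking. Adaptive routing with stale information. \emph{Theor.\ Comput.\ Sci.} 410, 2009.

\bibitem{FK} D.~Fudenberg, D.~M. Kreps. Learning mixed equilibria. \emph{Games Econ.\ Behav.} 5, 1993.

\bibitem{GCJM} S.~Garjani, A.~Cherukuri, B.~Jayawardhana, N.~Monshizadeh. Stability of information-based routing in dynamic transportation networks. arXiv:2601.13066, 2026.

\bibitem{Harsanyi} J.~C. Harsanyi. Games with randomly disturbed payoffs. \emph{Int.\ J.\ Game Theory} 2, 1973.

\bibitem{HT} J.~M. Hendrickx, J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans.\ Automat.\ Contr.} 58(1), 2013.

\bibitem{HS} J.~Hofbauer, W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2002.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 49, 1952.

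\bibitem{Horowitz} J.~L. Horowitz. The stability of stochastic equilibrium in a two-link transportation network. \emph{Transport.\ Res.\ B} 18, 1984.

\bibitem{KV} A.~Kalai, S.~Vempala. Efficient algorithms for online decision problems. \emph{J.\ Comput.\ Syst.\ Sci.} 71, 2005.

\bibitem{KMGS} V.~Kungurtsev, J.~Mare\v{c}ek, R.~Ghosh, R.~N. Shorten. On the ergodic control of ensembles in the presence of non-linear filters. arXiv:2112.06767, 2021.

\bibitem{MSY15} J.~Mare\v{c}ek, R.~Shorten, J.~Y. Yu. Signalling and obfuscation for congestion control. \emph{Int.\ J.\ Control} 88(10), 2015.

\bibitem{MSY16} J.~Mare\v{c}ek, R.~Shorten, J.~Y. Yu. $r$-extreme signalling for congestion control. \emph{Int.\ J.\ Control} 89(10), 2016.

\bibitem{MSY17} J.~Mare\v{c}ek, R.~Shorten, J.~Y. Yu. Distributionally robust optimisation in congestion control. arXiv:1705.09152, 2017.

\bibitem{MS} K.~Metaxas, T.~P. Sapsis. Risk-sensitive learning in population games under extreme events: bifurcations and chaotic dynamics. arXiv:2606.29967, 2026.

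\bibitem{NS} E.~Nikolova, N.~E. Stier-Moses. A mean-risk model for the traffic assignment problem with stochastic travel times. \emph{Oper.\ Res.} 62(2), 2014.

\bibitem{REGK} S.~de Rooij, T.~van Erven, P.~D. Gr\"unwald, W.~M. Koolen. Follow the leader if you can, hedge if you must. \emph{J.\ Mach.\ Learn.\ Res.} 15, 2014.

\bibitem{RDM} M.~Roozbehani, M.~A. Dahleh, S.~K. Mitter. Volatility of power grids under real-time pricing. \emph{IEEE Trans.\ Power Syst.} 27(4), 2012.

\bibitem{RT} T.~Roughgarden, \'E.~Tardos. How bad is selfish routing? \emph{J.\ ACM} 49(2), 2002.

\bibitem{VW} A.~W. van der Vaart, J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WW} B.~Wang, R.~Wang. Joint mixability. \emph{Math.\ Oper.\ Res.} 41(3), 2016.

\end{thebibliography}

\appendix
\section{Two Calculations for the Basic Model}\label{sec:app}

\subsection{The Spread Condition on Two Routes}\label{app:two}

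We verify setting (c) of Section~\ref{ssec:pop}. Superscripts $1$ and $2$ denote resources. Choose $\theta_0\in(0,1)$ so small that
\[
\lambda=r_++\frac{r_+-r_-}{1-\theta_0}<1,
\]
and let $\beta\le\theta_0\alpha$. Define $\phi$ by $\phi(c_1(s))=-c_2(1-s)$ for $s\in[0,1]$. Extend it to $\reals$ so that its difference quotients remain positive and in $[r_-,r_+]$. Put $j_t=u_t^2+\phi(u_t^1)$. For suitable difference quotients $r_t$ and $r_t'$ of $\phi$,
\[
e_t^2=-r_te_t^1-j_t,\qquad j_{t+1}=(1-\alpha)j_t+\alpha(r_t'-r_t)e_t^1 .
\]
Let $Z_t=v_t^2+\frac\beta{\alpha-\beta}\abs{j_t}$. These identities and~\eqref{eq:uv} give
\[
Z_{t+1}\le(1-\beta)Z_t+\beta\lambda\abs{e_t^1}.
\]
Comparison with the recursion for $v_t^1$ yields $v_t^2\le\lambda v_t^1+(1-\beta)^tZ_0$.

From some day on, the last term is at most $(1-\lambda)\alpha/2$. If then $v_t^1<\alpha$, also $v_t^2<\alpha$, and there is nothing to check. If $v_t^1\ge\alpha$, then $v_t^1-v_t^2\ge(1-\lambda)v_t^1/2$. The score difference is $u_t^1-u_t^2+\rho(v_t^1-v_t^2)$, so~\eqref{eq:spread} holds with $L=2L_0/(1-\lambda)$.

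\subsection{The Earth Mover's Chains}\label{app:emd}

Let $\nu$ be an atomless law of $\rho$ on $[0,R]$, and let the $k\ge2$ policies correspond to its quantiles at levels $1/k,2/k,\dots,1$. The chains of~\cite{EM} move between histograms of $N$ agents over these policies. For a fixed $\psi\in(0,1)$, their transition probabilities are
\[
p_{ij}=\psi^{\Delta(i,j)}/Z_i,\qquad Z_i=\sum_j\psi^{\Delta(i,j)},
\]
where $\Delta$ is the transport cost for a metric on the policies. As $\Delta$ is symmetric, the stationary law is proportional to $Z_i$.

By Kantorovich duality, $\Delta(i,j)$ is a norm of the difference of the two histograms. Let $Z_\infty<\infty$ be the corresponding sum over all integer vectors with zero sum. Then $Z_i\le Z_\infty$, and $Z_i\to Z_\infty$ as the smallest entry of histogram $i$ grows. As $N\to\infty$, the stationary law of the normalised histogram therefore tends to the uniform law on the simplex. Under that law, the partial sums $s_1,\dots,s_{k-1}$ are the order statistics of $k-1$ independent uniform variables. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\max_j\abs{s_j-j/k}^2\le C/k$.

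For any signal, the weights $\rho$ that choose a given resource form an interval. Hence, for a population $\mu$ with partial sums $s_j$,
\[
\sup_{u,v}\norm{X_\mu(u,v)-X_\nu(u,v)}\le2\sqrt M\Bigl(\frac1k+\max_j\abs{s_j-j/k}\Bigr).
\]
It follows that $\limsup_{N\to\infty}D^2\le C/k$.

\end{document}
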